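# How Many Seeds Does a Super-node Need? Covering a Network by Random Walk Tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler that has sampled several nodes of a network can merge them into a super-node and explore by random walk tours from it. Avrachenkov, Ribeiro and Sreedharan, who proposed this method, likened the tours to parallel random walks. We determine how many sampled seeds the tours need in order to cover the network within a budget of $T$ steps per seed. On every connected graph, for every sampling law and every $T$, the answer is the squared expected maximum of an explicit Gaussian field, up to universal constants. We deduce that one walk from $k$ merged stationary seeds and $k$ independent stationary walks need the same total work, up to constant factors in the work and in $k$. An example shows that the factor in $k$ cannot be removed.

**Key-words:** Random walk on graphs, Super-node, Cover time, Parallel random walks, Gaussian free field

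## 1 Introduction

How many sampled accounts must be merged before random walk tours quickly reach every part of a social network? Is one walk from $k$ merged seeds as good as $k$ separate walks?

Avrachenkov, Ribeiro and Sreedharan [3] estimate network statistics from tours that start and end at a *super-node*, a set of seeds treated as a single node. In several of their experiments the seeds are sampled at random. Discussing the cover time of the dumbbell graph, they suggest that the tours behave like parallel walks [3, Section 3].

The two processes differ considerably. Parallel walks have equal lengths and do not interact. Tours favor seeds of large degree, stop at any seed they meet, and can be very long in a region without seeds. *We show that, for stationary seeds, the suggestion is nevertheless correct on every connected graph, and we find the number of seeds needed under any sampling law.*

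To be precise, let $G=(V,E)$ be a finite connected undirected graph with at least two nodes. Edge weights and loops are allowed. For nonempty $S\subseteq V$, let $G/S$ be the multigraph obtained by merging $S$ into one node, with edges inside $S$ kept as loops. Run tours from this node until every node has been visited, and let $\tau(S)$ be their total length, the last tour included. We set $\tau(V)=0$ and $H(S)=\mathbb E\,\tau(S)$.

The seeds $s_1,\dots,s_k$ are independent samples from a law $\nu$ on $V$, and $I_k=\{s_1,\dots,s_k\}$. We seek
$$k_\nu(T)=\min\{k\ge1:\ \mathbb P(\tau(I_k)\le kT)\ge 1/2\}.\tag{1}$$
The budget $kT$ is what $k$ parallel walks of length $T$ would spend.

### Contributions

We prove that $k_\nu(T)$ is within universal constant factors of a quantity $K_\nu(T)$ defined by a single Gaussian field on the unmerged graph. No assumption is made on degrees, spectral gap or symmetry. We also obtain two-sided bounds on $\mathbb E\,\tau(I_k)$, which is sensitive to rare unlucky samples, and compare it with the cover time of parallel walks.

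The main step concerns the Gaussian free field on an arbitrary graph. Pinning the field at independent random nodes affects its maximum in the same way as adding a deterministic mass.

### Related Work

Ding, Lee and Peres [8] characterized the cover time of a fixed graph through its Gaussian free field. Their theorem expresses $H(S)$ for each given $S$. It does not say how $H(S)$ behaves when $S$ is sampled.

For parallel walks, see Alon et al. [2]. Rivera, Sauerwald and Sylvester [12] gave general bounds for stationary walks and found the order of their cover time on standard families. Hermon and Sousi [10] proved that $k$ stationary walks cover in expected time $O(\lceil t_{\rm cov}/k\rceil)$, and that this is sharp for $k\le\delta\,t_{\rm cov}$. Here $t_{\rm cov}$ is the cover time of one walk and $\delta$ is the spectral gap. Both [10] and [12] use a graph with restarts, and [10] uses its Gaussian field. Our auxiliary Lemma 8 follows their approach. Neither paper merges the starting points.

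That pinning generates a mass is familiar on lattices, in models where the pinned set is weighted by a Gibbs measure [6]. Our upper bound borrows the self-bounding symmetrization of Rudelson [13]. Our lower bound uses regions free of seeds, as in the theory of random traps [9].

To our knowledge, the following are new: (a) a characterization of the cover time from a sampled super-node on all graphs; (b) its validity for every sampling law; and (c) the equivalence with parallel walks for every $k$.

Section 2 contains the theorems and their proofs. Section 3 gives examples, Section 4 treats standard networks, and Section 5 concludes. The estimates for parallel walks are proved in the Appendix.

## 2 Covering from a Random Super-node

Section 2.1 defines the Gaussian fields and Section 2.2 states the results. Section 2.3 determines the number of seeds. Section 2.4 passes to expected values and to parallel walks.

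### 2.1 Preliminaries

The letters $c,C$ denote positive universal constants, which may change from line to line. Where $C$ multiplies a number of seeds, it is an integer. We write $a\asymp b$ if $cb\le a\le Cb$, and $\nu(f)=\sum_x\nu(x)f(x)$.

The walk on $G$ has transition matrix $\mathbf P=(p_{xy})$, stationary law $\pi$, spectral gap $\delta=1-\lambda_2$ and Dirichlet form
$$\mathcal E(f)=\tfrac12\sum_{x,y}\pi(x)p_{xy}\,(f(x)-f(y))^2 .$$

Let $A$ be a positive definite quadratic form on a subspace $F\subseteq\mathbb R^V$. The *field of $A$ on $F$* is the Gaussian vector $X$ with density proportional to $e^{-A/2}$ on $F$. It satisfies
$$\operatorname{Var}\langle\theta,X\rangle=\max_{f\in F\setminus\{0\}}\frac{\langle\theta,f\rangle^2}{A(f)} .\tag{2}$$

For centered Gaussian vectors, say that $Y$ *dominates* $X$ if $\operatorname{Var}\langle\theta,X\rangle\le\operatorname{Var}\langle\theta,Y\rangle$ for all $\theta$. Then $Y$ is distributed as $X$ plus independent centered noise, so $\mathbb E\|X\|_\infty\le\mathbb E\|Y\|_\infty$ by Jensen's inequality. In particular, increasing $A$ or shrinking $F$ decreases the expected maximum.

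#### The pinned field

Let $\varphi_S$ be the field of $\mathcal E$ on the functions vanishing on $S$, and let $m(S)=\mathbb E\|\varphi_S\|_\infty$. Thus $m(S)$ decreases as $S$ grows.

We use the following theorem [8, Theorem 1.9, Theorem (MM) and eq. (11)]. On any connected weighted graph and from any root $r$, the expected time to visit all nodes and return to $r$ is $\asymp m(\{r\})^2$, and so is $t_{\rm cov}$. Applied to $G/S$, it gives
$$H(S)\asymp m(S)^2.\tag{3}$$

#### The massive field

For real $T>0$, let $\psi$ be the field on $\mathbb R^V$ of
$$Q(f)=T\,\mathcal E(f)+\nu(f^2),$$
and let $g$ be its covariance. Define
$$K_\nu(T)=\big(\mathbb E\|\psi\|_\infty\big)^2,\qquad \sigma_\nu^2(T)=\max_x g(x,x).$$
We omit $\nu$ and $T$ when they are clear. By (2), $K$ and $\sigma^2$ are nonincreasing in $T$, while $TK$ and $T\sigma^2$ are nondecreasing. Also $1\le\sigma^2\le2K$, the first inequality coming from $f\equiv1$. As $T\to\infty$, $\psi$ tends to a constant function with standard normal value, so $K(T)<1$ for large $T$.

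The *restart graph* $\widehat G$ has an extra node $o$, weight $T\pi(x)p_{xy}$ on each edge $xy$, and weight $\nu(x)$ on $xo$. The field $\psi$ is its free field pinned at $o$, and $g\ge0$ is its Green function. Hence
$$u_v(x):=g(x,v)/g(v,v)$$
is the probability that the walk on $\widehat G$ from $x$ visits $v$ before $o$. The bilinear form of $Q$ satisfies $Q(g(\cdot,v),f)=f(v)$. Taking $f\equiv1$ and $f=g(\cdot,v)$ gives
$$\sum_x\nu(x)g(x,v)=1,\qquad \nu(u_v)=Q(u_v)=\frac1{g(v,v)}.\tag{4}$$

### 2.2 Main Results

**Theorem 1.** *For every $G$, $\nu$ and $T>0$,*
$$k_\nu(T)\asymp K_\nu(T).$$
*More precisely, the following hold for every $k\ge1$.*

*(i) If $k\ge CK$, then $H(I_k)\le CTK$ with probability at least $1-e^{-ck/\sigma^2}$.*

*(ii) $\mathbb P\big(H(I_k)<cTK\big)\le Ck/K$ and $\mathbb P\big(\tau(I_k)\le kT\big)\le C(k/K)^{1/3}$.*

The expected cost also depends on the rare samples that miss a poorly connected region. Let $t_\nu=\max\operatorname{Var}_\nu(f)/\mathcal E(f)$ over nonconstant $f$, so that $t_\pi=1/\delta$. For $k\ge1$ put
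$$\Theta_\nu(k)=\inf\{T>0:K_\nu(T)\le k\}+\sup_{0<T\le t_\nu}T\,e^{-k/\sigma_\nu^2(T)},$$
where an empty supremum is zero. This function is nonincreasing in $k$.

**Theorem 2.** *For every $G$, $\nu$, $k\ge1$ and $k'\ge Ck$,*
$$\mathbb E\,\tau(I_k)\ge c\,k\,\Theta_\nu(Ck),\qquad \mathbb E\,\tau(I_{k'})\le C\,k\,\Theta_\nu(k).$$

Let $\tau_{\rm par}(k)$ be the first time by which $k$ independent walks on $G$, each started from $\pi$, have together visited every node. Their total work is $k\,\tau_{\rm par}(k)$.

**Theorem 3.** *Let $\nu=\pi$. For every $G$, $k\ge1$ and $k'\ge Ck$,*
$$\mathbb E\,\tau(I_{k'})\le C\big(k+k\,\mathbb E\,\tau_{\rm par}(k)\big),\qquad k\,\mathbb E\,\tau_{\rm par}(k')\le C\big(k+\mathbb E\,\tau(I_k)\big).$$
*Moreover, for every integer $T\ge1$, the least $k$ with $\mathbb P(\tau_{\rm par}(k)\le T)\ge1/2$ is $\asymp k_\pi(T)$.*

The additive term $k$ can be read as the cost of drawing the seeds.

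**Remark 1.** A tour from $o$ in $\widehat G$ has mean length $T+2$, and $\widehat G$ has Dirichlet form $Q/(T+2)$ on functions vanishing at $o$. By [8] and Wald's identity, the expected number of restarts needed to cover $\widehat G$ is $\asymp K_\nu(T)$. For uniform $\nu$, this walk watched on $V$ is the walk with uniform restarts of [4]. So merging a fixed sample and drawing a fresh node at every restart require the same order of samples.

**Remark 2.** In [3] the edges inside the seed set are deleted. This can only shorten $\tau(S)$. By Wald's identity it multiplies $H(S)$ by the fraction of the total degree that remains, which is at least $1-\pi(S)$. The two conventions therefore agree within a factor two whenever $\pi(S)\le1/2$.

### 2.3 Proof of Theorem 1

Lemmas 1 and 2 show that $CK$ seeds hold the field down as firmly as the mass does. Lemmas 3–5 show that $cK$ seeds fail to do so. Lemma 6 converts a lower bound on $H$ into one on $\tau$.

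#### 2.3.1 Many seeds

Define the potential of the seeds and its deviation by
$$w(x)=\frac1k\sum_{i=1}^k g(x,s_i),\qquad \Delta=\max_x|w(x)-1| .$$
By (4), $\mathbb E\,w(x)=1$.

**Lemma 1.** *If $k\ge CK$, then $\mathbb P(\Delta>1/2)\le e^{-ck/\sigma^2}$.*

*Proof.* Let $Z_i$ be independent standard normal variables and $Y(x)=\sum_iZ_i\,g(x,s_i)$. Gaussian symmetrization gives $\mathbb E\Delta\le(3/k)\,\mathbb E\|Y\|_\infty$.

Fix the seeds. The symmetric matrix $\Gamma=(g(s_i,s_j))_{i,j}$ has nonnegative entries and row sums $k\,w(s_i)$. Hence $\|\Gamma\|\le k(1+\Delta)$. Choose vectors $e_x$ with $g(x,y)=\langle e_x,e_y\rangle$. The operator $\sum_ie_{s_i}\otimes e_{s_i}$ has the same norm as $\Gamma$, so
$$\operatorname{Var}\langle\theta,Y\rangle=\sum_i\Big\langle e_{s_i},\sum_x\theta_xe_x\Big\rangle^2\le k(1+\Delta)\operatorname{Var}\langle\theta,\psi\rangle .$$
By domination, and then Jensen's inequality over the seeds,
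$$\mathbb E\Delta\le3\sqrt{K/k}\,\sqrt{1+\mathbb E\Delta}.$$
Thus $\mathbb E\Delta\le1/8$ when $k\ge CK$.

We now use Bousquet's inequality [7]. If $R=\max_f\sum_{i\le k}f(s_i)$ over finitely many centered functions with $|f|\le b$ and variance at most $v$, then
$$\mathbb P(R\ge\mathbb ER+t)\le\exp\Big(-\frac{t^2}{2kv+4b\,\mathbb ER+2bt/3}\Big).$$
Apply it to the functions $\pm(g(x,\cdot)-1)$, for which $R=k\Delta$. Since $0\le g\le\sigma^2$, equation (4) lets us take $b=v=\sigma^2$. The choice $t=k/4$ proves the lemma. ∎

**Lemma 2.** *If $\Delta\le1/2$, then $m(I_k)^2\le4TK$.*

*Proof.* Let $Lf(x)=\pi(x)(f-\mathbf Pf)(x)$. The matrix $g$ is the inverse of $TL+\operatorname{diag}\nu$, so $TLw+\nu w=0$ outside $I_k$. The function $h=2-w$ takes values in $[1/2,3/2]$, and
$$T\,Lh(x)=\nu(x)w(x)\ge\tfrac13\nu(x)h(x),\qquad x\notin I_k.\tag{5}$$
For any $f$, the inequality of arithmetic and geometric means gives
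$$(f(x)-f(y))^2\ge(h(x)-h(y))\Big(\frac{f(x)^2}{h(x)}-\frac{f(y)^2}{h(y)}\Big).$$
Summing over edges yields $\mathcal E(f)\ge\sum_xf(x)^2Lh(x)/h(x)$. If $f$ vanishes on $I_k$, then (5) gives $\nu(f^2)\le3T\mathcal E(f)$, and so $Q(f)\le4T\mathcal E(f)$. By (2), $2\sqrt T\,\psi$ dominates $\varphi_{I_k}$. ∎

#### 2.3.2 Few seeds

To each node $v$ attach its *hole* $U_v=\{x:u_v(x)>3/4\}$, which contains $v$. By (4), $\nu(U_v)\le4/(3g(v,v))$. Since $1-p\ge e^{-3p}$ on $[0,8/9]$,
$$\mathbb P(U_v\cap I_k=\emptyset)\ge e^{-4k/g(v,v)}\qquad\text{if }g(v,v)\ge3/2.\tag{6}$$
For $\gamma>0$ let $B_\gamma=\{v:g(v,v)\ge\gamma\}$.

**Lemma 3.** *Suppose that $v_1,\dots,v_z\in B_\gamma$ have pairwise disjoint holes, none of which meets $S$. Then $m(S)^2\ge c\,T\gamma\log(1+z)$.*

*Proof.* The function $f_i=(4u_{v_i}-3)_+$ equals $1$ at $v_i$ and vanishes outside $U_{v_i}$. By (4), $\mathcal E(f_i)\le16/(T\gamma)$.

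For $\theta\in\mathbb R^z$ put $f=\sum_i\theta_if_i$. Then $f$ vanishes on $S$ and $f(v_i)=\theta_i$. An edge meets at most two of the holes, so $\mathcal E(f)\le32|\theta|^2/(T\gamma)$. By (2),
$$\operatorname{Var}\sum_i\theta_i\varphi_S(v_i)\ge T\gamma|\theta|^2/32 .$$
Thus $(\varphi_S(v_i))_i$ dominates $z$ independent normal variables of variance $T\gamma/32$. Their expected maximum modulus is at least $c\sqrt{T\gamma\log(1+z)}$. ∎

The next lemma supplies many disjoint holes without any geometric assumption.

**Lemma 4.** *The set $B_\gamma$ contains at least $\gamma\,\nu(B_\gamma)/2$ nodes with pairwise disjoint holes.*

*Proof.* Let $v\ne v'$ satisfy $g(v,v)\le g(v',v')$, and suppose that $x\in U_v\cap U_{v'}$. The walk on $\widehat G$ from $x$ visits both $v$ and $v'$ before $o$ with probability greater than $1/2$. By the strong Markov property at the first of these visits, that probability is at most
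$$\max\{u_v(v'),u_{v'}(v)\}=u_v(v').$$
Hence $u_v(v')>1/2$.

Now repeatedly select a remaining node $v\in B_\gamma$ with the smallest $g(v,v)$, and discard all $v'$ with $u_v(v')>1/2$, including $v$ itself. By the previous paragraph the selected holes are disjoint. By (4), each round discards $\nu$-mass at most $2/\gamma$. ∎

**Lemma 5.** *There is a universal $c_0>0$ such that, if $2\le k\le c_0K$, then*
$$\mathbb P\big(m(I_k)^2\ge c_0kT\big)\ge e^{-4}.$$

*Proof.* Put $a_v=k/g(v,v)$. We show that either the seeds leave enough holes empty, or $\psi$ is already small at the seeds.

*Case 1: $a_v\le1$ for some $v$.* Then $g(v,v)\ge k\ge2$. By (6), $U_v$ contains no seed with probability at least $e^{-4}$. Apply Lemma 3 with $z=1$ and $\gamma=k$.

*Case 2: $k\,\nu\{v:a_v\le a\}\ge e^{8a}$ for some $a\ge1$.* Put $\gamma=k/a$, so that $\gamma\ge e^{8a}/a\ge2$. Lemma 4 gives at least $e^{8a}/(2a)\ge e^{7a}$ disjoint holes centered in $B_\gamma$. Let $z$ be the number of them that contain no seed. By (6), $\mathbb Ez\ge e^{3a}>20$.

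The events that two disjoint sets contain no seed are negatively correlated, because $1-p-q\le(1-p)(1-q)$. Hence $\operatorname{Var}z\le\mathbb Ez$. By Chebyshev's inequality, $z\ge\mathbb Ez/2\ge e^a$ with probability at least $4/5$. On this event Lemma 3 gives $m(I_k)^2\ge cT\gamma a=ckT$.

*Case 3: neither of the above.* Take $\psi$ independent of the seeds. Group the nodes according to $j<a_v\le j+1$, for $j\ge1$. For $t\ge5$,
$$\mathbb P\Big(\max_i|\psi(s_i)|>t\sqrt k\Big)\le2k\sum_v\nu(v)e^{-t^2a_v/2}\le2\sum_{j\ge1}e^{8(j+1)-t^2j/2}\le Ce^{-t^2/2}.$$
So $\mathbb E\max_i|\psi(s_i)|\le C_1\sqrt k$ for a universal $C_1$. With probability at least $1/2$, the conditional expectation of this maximum given the seeds is at most $2C_1\sqrt k$. Fix such seeds.

The Markov property of the free field on $\widehat G$ gives $\psi=\psi'+\psi''$. Here $\psi'$ is the field of $Q$ on the functions vanishing on $I_k$, and $\psi''$ is the harmonic extension of the values of $\psi$ on $I_k\cup\{o\}$, with $\psi(o)=0$. By the maximum principle, $\|\psi''\|_\infty\le\max_i|\psi(s_i)|$. Since $Q\ge T\mathcal E$, the field $\varphi_{I_k}/\sqrt T$ dominates $\psi'$. Therefore
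$$\sqrt K\le m(I_k)/\sqrt T+2C_1\sqrt k .$$
For small enough $c_0$, this gives $m(I_k)^2\ge TK/4\ge c_0kT$. ∎

**Lemma 6.** *For every nonempty $S\ne V$ and $t>0$, we have $\mathbb P(\tau(S)\le t)\le4\,(t/H(S))^{1/3}$.*

*Proof.* Work on $G/S$, with super-node $r$, stationary law $\pi$ and commute time metric $\kappa$. From $x$, the walk reaches $y\ne x$ before returning to $x$ with probability $1/(\pi(x)\kappa(x,y))$ [1, Chapter 2]. So the number of visits to $x$ before reaching $y$ is geometric, and
$$\mathbb P_x\big(\text{at most }s\,\pi(x)\text{ visits to }x\text{ before }y\big)\le s/\kappa(x,y).\tag{7}$$

Write $\tau=\tau(S)$. Assume that $p=\mathbb P(\tau\le t)>0$, and put $\eta=p/5$. Choose $v$ maximizing $\kappa(r,v)$, and call the maximum $\rho$. Let $\pi(x)L_x$ be the number of visits to $x$ before time $\tau$. We claim that
$$\mathbb P(L_x\le\eta^2\rho)\le2\eta\qquad\text{for every }x.$$

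If $\kappa(r,x)\ge\eta\rho$, apply (7) from the first visit to $x$, with $y=r$.

Otherwise $\kappa(x,v)\ge(1-\eta)\rho$. A tour visits a node $y\ne r$ with probability $1/(\pi(r)\kappa(r,y))$. Considering the first tour that meets $\{x,v\}$, we see that $v$ is visited before $x$ with probability at most $\kappa(r,x)/\rho<\eta$. For $x=r$ this probability is zero. When $x$ is visited first, apply (7) with $y=v$. The total is at most $\eta+\eta^2/(1-\eta)\le2\eta$, which proves the claim.

Since $\tau=\sum_x\pi(x)L_x$, the event $\tau\le\eta^2\rho/2$ forces $\pi\{x:L_x\le\eta^2\rho\}\ge1/2$. By the claim and Markov's inequality, it has probability at most $4\eta<p$. Hence $t>\eta^2\rho/2$, that is, $\rho<50t/p^2$.

Finally, divide the walk into rounds, each consisting of $\lfloor t\rfloor$ steps followed by the passage back to $r$. The rounds are independent and identically distributed. Each has mean length at most $t+\rho$ and covers the graph with probability at least $p$. Wald's identity gives $H(S)\le(t+\rho)/p\le51t/p^3$. ∎

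*Proof of Theorem 1.* Part (i) follows from Lemmas 1 and 2 and (3).

For (ii), put $k_0=\lfloor c_0K\rfloor$. We may assume $k_0\ge2k$, since otherwise both bounds are trivial. A sample of $k_0$ seeds contains $j=\lfloor k_0/k\rfloor$ independent copies of $I_k$. As $m$ is decreasing, Lemma 5 gives
$$\mathbb P\big(m(I_k)^2\ge c_0k_0T\big)^j\ge\mathbb P\big(m(I_{k_0})^2\ge c_0k_0T\big)\ge e^{-4}.$$
So $m(I_k)^2<c_0k_0T$ has probability at most $4/j\le Ck/K$. With (3), this is the first bound. Lemma 6 then gives
$$\mathbb P(\tau(I_k)\le kT)\le Ck/K+4\big(k/(cK)\big)^{1/3},$$
which implies the second.

Part (ii) shows that $k_\nu(T)\ge cK$. Conversely, for $k\ge CK$, part (i) and Markov's inequality give
$$\mathbb P(\tau(I_k)>kT)\le e^{-ck/(2K)}+CK/k.$$
This is at most $1/2$ once $k/K$ exceeds a large constant. Since $K\ge1/2$, we conclude that $k_\nu(T)\le CK$. ∎

### 2.4 Proofs of Theorems 2 and 3

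The two sides of the time scale $t_\nu$ require different estimates.

**Lemma 7.** *(a) If $T\le t_\nu$, then $\sigma^2(T)\ge3/2$.*

*(b) If $T\ge t_\nu$, then $t_{\rm cov}\le CTK(T)$, and $H(S)\le CTK(T)$ for all nonempty $S$.*

*(c) If $T'\ge T\ge t_\nu$, then $\sigma^2(T')\le1+2(T/T')\sigma^2(T)$.*

*Proof.* Since $Q(f)=\nu(f)^2+Q(f-\nu(f))$, equation (2) gives
$$g(x,x)=1+\max_{f\ne0,\ \nu(f)=0}f(x)^2/Q(f).$$
For (a), take $f$ attaining $t_\nu$, with $\nu(f)=0$ and $\nu(f^2)=1$. Then $Q(f)\le2$, and $f(x)^2\ge1$ for some $x$.

If $T\ge t_\nu$, then $T\mathcal E\le Q\le2T\mathcal E$ on $\{\nu(f)=0\}$, which gives (c). Increments and $\mathcal E$ are unchanged by adding constants. So the same inequality and (2) show that $\sqrt{2T}(\psi-\psi(r))$ dominates $\varphi_{\{r\}}$. Hence $m(S)^2\le m(\{r\})^2\le8TK$ for $r\in S$, which gives (b). ∎

*Proof of Theorem 2.* For the lower bound, put $X=\mathbb E\,\tau(I_k)/k>0$. Markov's inequality and Theorem 1(ii) give $K(2X)\le Ck$. So the first term of $\Theta_\nu(Ck)$ is at most $2X$.

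For $T\le t_\nu$, choose $v$ with $g(v,v)=\sigma^2$. Lemma 7(a), (6), Lemma 3 and (3) give
$$kX\ge c\,T\sigma^2e^{-4k/\sigma^2}\ge c\,kTe^{-5k/\sigma^2}.$$
So the second term of $\Theta_\nu(Ck)$ is at most $CX$.

For the upper bound, put $\Theta=\Theta_\nu(k)$. It is positive: this is clear if $t_\nu>0$, and follows from Lemma 7(b) otherwise. For $j\ge1$ let $T_j=2^j\Theta$, so that $K(T_j)\le k$. Let $J$ be the least $j\ge1$ with $T_j\ge t_\nu$.

For $1\le j<J$, the definition of $\Theta$ gives $e^{-k/\sigma^2(T_j)}\le2^{-j}$. If $k'/k$ exceeds a large constant, Theorem 1(i) then gives
$$\mathbb P\big(H(I_{k'})>CkT_j\big)\le4^{-j}.$$
By Lemma 7(b), $H(I_{k'})\le CkT_J$ always. Therefore
$$\mathbb E\,\tau(I_{k'})\le CkT_1+\sum_{j=1}^{J-1}CkT_{j+1}4^{-j}\le Ck\Theta .\qquad∎$$

Parallel walks are governed by the same two quantities. The next lemma is close to the arguments of [10, 12]. We need a tail bound at every time scale, so the Appendix gives a full proof.

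**Lemma 8.** *Let $\nu=\pi$, and let $k,T\ge1$ be integers.*

*(a) $\mathbb P(\tau_{\rm par}(k)\le T)\le Ck/K(T)$.*

*(b) If $k\ge CK(T)$, then $\mathbb P(\tau_{\rm par}(k)>T)\le e^{-ck/\sigma^2(T)}$.*

*(c) $\Theta_\pi(Ck)\le C(1+\mathbb E\,\tau_{\rm par}(k))$, and $\mathbb E\,\tau_{\rm par}(k')\le C(1+\Theta_\pi(k))$ for $k'\ge Ck$.*

*Proof of Theorem 3.* Fix an integer $C$ large enough for Theorem 2 and Lemma 8(c), and let $k'\ge C^2k$. Then
$$\mathbb E\,\tau(I_{k'})\le C^2k\,\Theta_\pi(Ck)\le C^3k\,\big(1+\mathbb E\,\tau_{\rm par}(k)\big),$$
$$\mathbb E\,\tau_{\rm par}(k')\le C\big(1+\Theta_\pi(Ck)\big)\le C\big(1+\mathbb E\,\tau(I_k)/(ck)\big).$$
The last assertion follows from Theorem 1 and Lemma 8(a),(b). ∎

## 3 Illustrative Examples

**The dumbbell.** Join two cliques on $N$ nodes by one edge, and take $\nu=\pi$ and $T\ge1$. Drop the bridge from $\mathcal E$. This shows that $\psi$ is dominated by a field consisting of one common variable of variance $O(1)$ per clique, plus independent variables of variance $O(N/T)$. In the other direction, $Q(f)\le3T\pi(f^2)$. Hence
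$$K(T)\asymp1+\frac{N\log N}{T},\qquad\sigma^2(T)\asymp1+\frac NT .$$

By Theorem 1, a bounded number of seeds reduces the cost from order $N^2$ to $O(N\log N)$ with probability at least $1/2$. Since $1/\delta\asymp N^2$, we also have $\Theta_\pi(k)=O(N)$ for $k=\lceil C\log N\rceil$. So $O(\log N)$ seeds give cost $O(N\log N)$ in expectation. This matches the work of the $O(\log N)$ walks of length $O(N)$ mentioned in [3].

**The factor in the number of seeds is necessary.** Take $N$ groups of $N$ nodes, and put $\varepsilon=1/(N\log N)$. With probability $\varepsilon$ the walk moves to a uniform node of the whole graph, and otherwise to a uniform node of its current group. This is a weighted graph with uniform $\pi$.

Take $k=\lceil N\log N\rceil$ stationary seeds, and let $z$ be the number of groups without a seed. Then $\mathbb Ez\le1$ and $\mathbb Ez\to1$. Negative correlation gives $\mathbb Ez^2\le2$, so $\mathbb P(z\ge1)\ge c$.

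The operator $\mathbf I-\mathbf P$ has eigenvalue $1$ on functions with mean zero in every group. It has eigenvalue $\varepsilon$ on centered functions that are constant on groups. By (2), an increment of $\varphi_{I_k}$ has variance at most $2N^2$ within a group, and at most $2N^2+2N/\varepsilon$ in general. Compare each node with a representative of its group, chosen to be a seed when possible. This gives $m(I_k)\le C(1+z)N\sqrt{\log N}$, and so
$$k+\mathbb E\,\tau(I_k)\le CN^2\log N .$$

Now start parallel walks at the seeds, and suppose that some group has no seed. A given walk is in that group at time $t$ with probability at most $\varepsilon t/N$. By time $T=N\sqrt{\log N}/10$, the expected number of visits to the group is therefore at most $k\varepsilon T^2/N\le(N\log N)/50$. These visits land on independent uniform nodes of the group. By Markov's inequality and the coupon collector bound, the group is still uncovered with probability at least $1/2$ for large $N$. Hence
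$$k\,\mathbb E\,\tau_{\rm par}(k)\ge cN^2(\log N)^{3/2}.$$
The second inequality of Theorem 3 thus fails for $k'=k$.

**Theorem 3 does not extend to arbitrary starting laws.** Let $\nu$ be a point mass on the cycle with $N$ nodes. Then $\mathbb E\,\tau(I_k)\asymp N^2$ for all $k$, while any number of walks from that point need at least $\lfloor N/2\rfloor$ steps. The second inequality fails at $k=N^2$.

## 4 Consequences for Standard Networks

Let $N=|V|$ and $\nu=\pi$. The order of $\mathbb E\,\tau_{\rm par}(k)$ for lazy walks is listed in [12, Table 1] for $2\le k\le N$. Laziness doubles $H(S)$, so Theorem 3 converts these values into the following orders, valid for $C\le k\le cN$.

| Network | $\mathbb E\,\tau_{\rm par}(k)$, from [12] | $\mathbb E\,\tau(I_k)$ |
|---|---|---|
| Cycle | $(N/k)^2\log^2k$ | $(N^2/k)\log^2k$ |
| Two-dimensional torus, binary tree | $\frac{N\log N}{k}\log\frac{N\log N}{k}$ | $N\log N\,\log\frac{N\log N}{k}$ |
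| Hypercube, three-dimensional torus | $(N/k)\log N$ | $N\log N$ |

General bounds transfer in the same way. For unweighted graphs with minimum degree $d_{\min}$, [12, Theorem 3.1] gives $\mathbb E\,\tau_{\rm par}(k)=O\big((|E|\log N/(k\,d_{\min}))^2\big)$. Hence, for $k\ge C$,
$$\mathbb E\,\tau(I_k)=O\Big(k+\frac{|E|^2\log^2N}{k\,d_{\min}^2}\Big).$$

In the other direction, the lower bound of [10] quoted in Section 1 gives $\mathbb E\,\tau(I_k)\ge c\,t_{\rm cov}$ for $k\le c\,\delta\,t_{\rm cov}$. A super-node of so few stationary seeds saves at most a constant factor in expectation.

## 5 Conclusions

One Gaussian field on the original graph determines how many sampled seeds a super-node needs to cover the network within a given budget per seed. For stationary seeds, merging and running in parallel are equivalent up to constants in the work and in the number of seeds, as the discussion in [3] suggested.

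The results concern independent seeds. They do not cover the other construction in [3], which selects the nodes of largest degree from a preliminary crawl. We also leave open whether the condition $k'\ge Ck$ in Theorem 3 can be relaxed to $k'\ge(1+\eta)k$, with constants depending on $\eta>0$.

## 6 Appendix

We prove Lemma 8. Throughout, $\nu=\pi$.

*Proof of (a).* A tour from $o$ in $\widehat G$ enters $V$ with law $\pi$. At each later step it returns to $o$ with probability $1/(T+1)$, and otherwise moves according to $\mathbf P$. With probability at least $1/e$ it makes at least $T$ moves in $G$. Given this event, its first $T$ moves form a stationary walk.

Group the tours into consecutive batches, each ending with its $k$-th such tour. A batch covers $V$ with probability at least $p=\mathbb P(\tau_{\rm par}(k)\le T)$. So the expected number of tours needed to cover $\widehat G$ is at most $ek/p$. By Remark 1 it is at least $cK$. ∎

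*Proof of (b).* We prove a two-point bound on occupation times, of the kind used in [11], and chain it as in [5, 8].

Let $n$ be the odd member of $\{T-1,T\}$. Replacing $T$ by $n$ increases $K$ and $\sigma^2$ by a factor of at most two, so assume $T=n$. For a stationary walk $(X_t)$ put
$$\ell(x)=\frac{\#\{0\le t\le n:X_t=x\}}{(n+1)\pi(x)}.$$

Given $W:V\to\mathbb R$, let $b=\exp\big(W/((n+1)\pi)\big)$. The operator $M=\sqrt b\,\mathbf P\sqrt b$ is self-adjoint in $L^2(\pi)$, and
$$\mathbb E\,e^{\sum_xW(x)\ell(x)}=\langle\sqrt b,M^n\sqrt b\rangle_\pi .$$
Since $n$ is odd, $a^n\le(1+n-na)^{-1}$ whenever $1+n-na>0$. Hence, for all real $a$ and $z$,
$$z^2a^n\le\sup_{h\in\mathbb R}\{2zh-(1+n-na)h^2\}.$$
Apply this in an eigenbasis of $M$, and substitute $f=\sqrt b\,h$:
$$\begin{aligned}\langle\sqrt b,M^n\sqrt b\rangle_\pi&\le\sup_f\big\{2\pi(f)-(1+n)\pi(f^2/b)+n\langle f,\mathbf Pf\rangle_\pi\big\}\\&=1+\sup_f\big\{(1+n)\pi\big((1-1/b)f^2\big)-Q(f-1)\big\}.\end{aligned}$$
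Now use $1-1/b\le\log b$ and $1+s\le e^s$. With the conventions $\ell(o)=f(o)=1$, we obtain for every $W$ on $V\cup\{o\}$
$$\log\mathbb E\,e^{\sum_xW(x)\ell(x)}\le\sup_f\Big\{\sum_xW(x)f(x)^2-Q(f-1)\Big\}.\tag{8}$$

Let $D(x,y)^2=\mathbb E(\psi(x)-\psi(y))^2$, with $\psi(o)=0$. Fix distinct $x,y\in V\cup\{o\}$ and $\alpha>\beta>0$. Take
$$W(x)=\frac{\alpha-\beta}{\alpha D(x,y)^2},\qquad W(y)=-\frac{\alpha-\beta}{\beta D(x,y)^2},$$
and $W=0$ elsewhere. By Cauchy–Schwarz and (2),
$$\frac{f(x)^2}{\alpha}-\frac{f(y)^2}{\beta}\le\frac{(f(x)-f(y))^2}{\alpha-\beta}\le\frac{D(x,y)^2\,Q(f-1)}{\alpha-\beta}.$$
So the right side of (8) is at most zero. If $\bar\ell$ is the average of $\ell$ over the $k$ walks, Markov's inequality yields
$$\mathbb P\big(\bar\ell(x)\ge\alpha^2,\ \bar\ell(y)\le\beta^2\big)\le\exp\big(-k(\alpha-\beta)^2/D(x,y)^2\big).\tag{9}$$

The majorizing measure theorem [14] gives successively finer partitions $\mathcal A_j$ of $V$ with $|\mathcal A_j|\le2^{2^j}$ and
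$$\max_x\sum_{j\ge0}2^{j/2}\operatorname{diam}_DA_j(x)\le C_2\sqrt K .$$
Here $A_j(x)$ is the cell containing $x$ and $C_2$ is universal. The cells are eventually singletons.

Choose a node $x_A$ in each cell $A$ at each level. Let $j_0$ be the largest integer with $2^{j_0}\le k/(32\sigma^2)$. It is nonnegative because $k\ge CK$. Set $\alpha_A=3/4$ for $A\in\mathcal A_{j_0}$. For $j\ge j_0$ and a cell $B\in\mathcal A_{j+1}$ inside $A\in\mathcal A_j$, set
$$\alpha_B=\alpha_A-\frac{2^{j/2}\operatorname{diam}_DA}{4C_2\sqrt K}.$$
All these numbers are at least $1/2$.

Suppose that some node is unvisited. Then either $\bar\ell(x_A)<\alpha_A^2$ for some $A\in\mathcal A_{j_0}$, or some pair $B\subseteq A$ as above has $\bar\ell(x_A)\ge\alpha_A^2$ and $\bar\ell(x_B)<\alpha_B^2$. In the first case apply (9) with $x=o$ and $\alpha=1$. In the second case $x_A\ne x_B$, and we apply (9) to this pair. The total probability is at most
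$$2^{2^{j_0}}e^{-k/(16\sigma^2)}+\sum_{j\ge j_0}2^{2^{j+1}}\exp\Big(-\frac{2^jk}{16C_2^2K}\Big).$$
For $k\ge CK$ this is at most $3e^{-k/(64\sigma^2)}\le e^{-ck/\sigma^2}$. ∎

*Proof of (c).* For the first inequality, Markov's inequality and (a) bound the first term of $\Theta_\pi(Ck)$ by $1+2\,\mathbb E\,\tau_{\rm par}(k)$.

For real $0<T\le1/\delta$, choose $v$ with $g(v,v)=\sigma^2$, and let $\zeta$ be its hitting time in $G$. By (4),
$$\sigma^{-2}=\pi(u_v)=\mathbb E_\pi(1+1/T)^{-\zeta}\ge\tfrac34\,\mathbb P_\pi(\zeta\le T/4).$$
Lemma 7(a) gives $\sigma^2\ge3/2$. As in (6), all $k$ walks therefore avoid $v$ up to time $T/4$ with probability at least $e^{-4k/\sigma^2}$. Hence $Te^{-4k/\sigma^2}\le4\,\mathbb E\,\tau_{\rm par}(k)$, which bounds the second term.

For the second inequality, put $X=\lceil2\Theta_\pi(k)\rceil$ and $q(T)=\mathbb P(\tau_{\rm par}(k')>T)$. For $T\ge X$ we have $K(T)\le k$. If $k'/k$ exceeds a large constant, (b) gives
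$$q(T)\le e^{-8k/\sigma^2(T)}\qquad\text{for integers }T\ge X.$$
Let $T_1=\max\{X,1/\delta\}$, $T_2=\lceil kT_1\rceil$ and $a=k/\sigma^2(T_1)$. Then $1/2\le a\le k$, and $T_1e^{-a}\le X$ by the definition of $\Theta_\pi$. We bound $\mathbb E\,\tau_{\rm par}(k')=\sum_{T\ge0}q(T)$ in three ranges.

For $X\le T<T_1$, the definition of $\Theta_\pi$ gives $q(T)\le(X/T)^2$. So the terms with $T<T_1$ contribute at most $3X$.

For $T\ge T_1$, Lemma 7(c) gives $k/\sigma^2(T)\ge\min\{k/2,\ aT/(4T_1)\}$, and so
$$q(T)\le e^{-4k}+e^{-2aT/T_1}.$$
The terms with $T_1\le T<T_2$ therefore contribute at most $2kT_1e^{-4k}+2T_1e^{-2a}\le CT_1e^{-a}\le CX$.

After time $T_2$, a single walk finishes the covering in expected time at most $t_{\rm cov}$. By Lemma 7(b), $t_{\rm cov}\le CkT_1$. The remaining terms thus contribute at most
$$CkT_1\,q(T_2)\le CkT_1\big(e^{-4k}+e^{-2ak}\big)\le CT_1e^{-a}\le CX,$$
where we used $2ak\ge a+k/2$. Hence $\mathbb E\,\tau_{\rm par}(k')\le CX\le C(1+\Theta_\pi(k))$. ∎
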